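# Jacobi Steps per Filter Update in Performance-Guaranteed Power Minimization for MIMO Networks: Lower Bounds and a Matching Distributed Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—The number of warm-started Jacobi power control steps required per filter update is studied for forward-backward (FB) power minimization under signal-to-interference-plus-noise-ratio (SINR) constraints, with one stream per user, exact measurements, and undamped filter updates. When each filter update precedes the power allocation of the same direction, as in the algorithm of Xiong, Kim, Love, and Perrins, no number of steps suffices: on a two-user network, the filters fail to converge from almost every initialization. For the opposite order, the answer is governed by the noise rise $\kappa$, defined as one plus the largest post-filtering interference-to-noise ratio. If the last Jacobi iterate is used, $\frac12\kappa\ln\kappa+O(\kappa)$ steps are necessary and sufficient to make all strict local minima with noise rise below $\kappa$ stable. Averaging the iterates lowers this number to at most $8\kappa$, whereas no fixed convex combination of them succeeds with $(\kappa-1)/100$ steps. The upper bounds also hold globally for a capped recursion. From a feasible start, if $\kappa$ bounds the noise rise on a sublevel set determined by the initialization, the filters remain feasible and every limit point is stationary.**

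***Index Terms*—Multiple-input multiple-output (MIMO) network, power minimization, forward-backward (FB) iteration, truncated Jacobi recursion, lower bounds.**

## I. Introduction

Dense wireless networks must protect each user from interference while spending little power. A standard formulation of this task is SINR-guaranteed power minimization (SGPM), in which precoders, combiners, and powers minimize the total transmit power subject to per-user SINR targets. Without global channel state information, the powers are found over the air. Each step of the Jacobi, or Foschini–Miljanic, recursion [1] then costs a pilot transmission and a feedback message, so only finitely many steps can separate two filter updates.

When only the receive filters adapt, truncation is harmless. Minimizing over the filter yields a standard interference function [2], and one power step per filter update converges to the optimum of any feasible instance [3].

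When both ends adapt, uplink-downlink duality leads to alternating algorithms [4]–[6]. Shi, Razaviyayn, Hong, and Luo [7] proved that, in a MIMO downlink, the duality iteration converges to the set of Karush–Kuhn–Tucker points. Their result assumes exact power allocations. They also note that the filter and power updates have been ordered in two different ways in the literature.

Xiong, Kim, Love, and Perrins [8] proposed a fully distributed multicell algorithm that combines FB filter updates with a warm-started Jacobi recursion. Their Theorem 5 asserts convergence to a stationary point when each recursion is run to completion, and their simulations use at most ten steps per recursion. This raises the question of how early the recursion may be stopped. To our knowledge, no guarantee for a fixed number of steps, and no lower bound, is known for the two-sided problem.

In this paper, we answer the question in terms of the noise rise $\kappa$. We first show that the update order of [8] can fail even with exact power allocation, so [8, Theorem 5] does not hold as stated. We then adopt the order analyzed in [7]. For the recursion of [8], which returns its last iterate, the worst-case stability threshold is $\frac12\kappa\ln\kappa+O(\kappa)$ steps. Among all fixed convex combinations of the iterates, the threshold is $\Theta(\kappa)$, and a plain average attains it. Both upper bounds follow from one global convergence theorem for a capped recursion with a feasible start. Given $\kappa$, its step count is independent of the numbers of users and antennas and of the conditioning of the channels.

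Truncated primal and adjoint iterations also occur in one-shot optimization methods, for which Bonazzoli, Haddar, and Vu [9] give step-size conditions in linear inverse problems. The FB filter update has no step size. We instead show that the decrease in total power pays for the movement of the exact powers in Hellinger distance. This estimate is motivated by the chain rule for that distance [10], [11], and we prove it directly. Our cap resembles constrained power control [12], and our use of averaging rests on the telescoping identity from the mean ergodic theorem.

Section II sets up the model. Section III gives the lower bounds, Section IV the algorithm, and Section V its convergence. Sections VI and VII discuss practical aspects and conclude.

*Notation:* Bold letters denote vectors and matrices. The symbols $(\cdot)^*$, $\rho(\cdot)$, and $\preceq$ denote the conjugate transpose, spectral radius, and entrywise inequality. Products, quotients, minima, and scalar functions of vectors are taken entrywise. For nonnegative vectors, $\mathcal H(\mathbf x,\mathbf y)=\sum_k(\sqrt{x_k}-\sqrt{y_k})^2$, so $\sqrt{\mathcal H}$ is a metric.

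## II. System Model and Preliminaries

### A. System Model

Consider $K$ single-stream links with unit noise variance. Let $\mathbf H_{kj}$ be the channel from the transmitter of link $j$ to the receiver of link $k$. Links may share a base station, so this includes the model of [8] with $d=1$. A target SINR $\xi_k$ is absorbed by replacing $\mathbf H_{kk}$ with $\mathbf H_{kk}/\sqrt{\xi_k}$. All targets therefore equal one.

A *filter pair* $\mathcal X=(\{\mathbf u_k\},\{\mathbf v_k\})$ consists of unit-norm combiners and precoders, each taken up to phase. Put $G_{kj}=|\mathbf u_k^*\mathbf H_{kj}\mathbf v_j|^2$.

*1) Forward Direction:* Let $b_k=1/G_{kk}$, $F_{kk}=0$, and $F_{kj}=G_{kj}/G_{kk}$ for $j\ne k$. A Jacobi step maps the downlink power vector $\mathbf p$ to

$$J(\mathbf p)=\mathbf b+\mathbf F\mathbf p. \tag{1}$$

The SINR of link $k$ is $p_k/J_k(\mathbf p)$. The combiner update maximizes it:

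$$\mathbf u_k\propto\mathbf Q_k(\mathbf p)^{-1}\mathbf H_{kk}\mathbf v_k,\qquad \mathbf Q_k(\mathbf p)=\mathbf I+\sum_{j\ne k}p_j\mathbf H_{kj}\mathbf v_j\mathbf v_j^*\mathbf H_{kj}^*. \tag{2}$$

*2) Backward Direction:* Replacing $\mathbf H_{kj}$ with $\mathbf H_{jk}^*$ and exchanging $\mathbf u$ and $\mathbf v$ gives the precoder update and the Jacobi step for the uplink power vector $\mathbf p'$.

### B. Feasibility and Stability

A pair is *feasible* if all $G_{kk}>0$ and $\rho(\mathbf F)<1$. The latter holds whenever $\mathbf F\boldsymbol\beta<\boldsymbol\beta$ entrywise for some positive $\boldsymbol\beta$. A feasible pair has $(\mathbf I-\mathbf F)^{-1}\succeq\mathbf 0$ and unique *exact powers* $\boldsymbol\alpha$ and $\boldsymbol\omega$, the fixed points of the two Jacobi maps. With $\mathbf w=\boldsymbol\omega/\mathbf b$, these and the total power $P$ satisfy

$$\boldsymbol\alpha=\mathbf b+\mathbf F\boldsymbol\alpha,\qquad \mathbf w=\mathbf 1+\mathbf F^T\mathbf w,\qquad P(\mathcal X)=\mathbf 1^T\boldsymbol\alpha=\mathbf w^T\mathbf b=\mathbf 1^T\boldsymbol\omega. \tag{3}$$

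SGPM minimizes $P$ over the feasible pairs.

*Definition 1 (Stationary Pair):* A feasible pair is stationary if both filter updates, computed with its exact powers, leave it unchanged. For $d=1$, these are the conditions [8, (9), (10), (12), (13)].

*Definition 2 (Noise Rise):* The noise rise of a feasible pair is $\max_k\max\{G_{kk}\alpha_k,G_{kk}\omega_k\}$. It is the largest interference-plus-noise power at a filter output in either direction.

Throughout, $\kappa>1$ and $\theta=1-1/\kappa$. If the noise rise is at most $\kappa$, then (3) gives

$$\boldsymbol\alpha\preceq\kappa\mathbf b,\qquad \mathbf w\preceq\kappa\mathbf 1,\qquad \mathbf F\boldsymbol\alpha\preceq\theta\boldsymbol\alpha,\qquad \mathbf F^T\mathbf w\preceq\theta\mathbf w. \tag{4}$$

Stability is meant in the sense of Lyapunov. A fixed point of a smooth map is unstable if the derivative there has an eigenvalue of modulus greater than one. We also need the following standard strengthening, argued as in [13].

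*Lemma 1:* Let $\Phi$ be a real-analytic map of a connected open subset of $\mathbb R^n$ into itself. Suppose that its derivative at a fixed point is invertible and has an eigenvalue of modulus greater than one. Then the points whose orbits converge to that fixed point form a null set.

*Proof:* By the center-stable manifold theorem [14, Theorem III.7], the orbits that stay in a small ball around the fixed point lie in a $C^1$ disc of positive codimension. The Jacobian determinant of $\Phi$ is analytic and not identically zero, so it is nonzero almost everywhere. Preimages of null sets are therefore null. The set in question lies in countably many iterated preimages of the disc. ∎

### C. General Statement of the Problem

*Definition 3 (Power Phase):* A phase of length $Y$ starts from the powers last used in the same direction and performs $Y$ Jacobi steps with the current filters. Prescribed steps may be *capped*, which means that $\min\{J(\mathbf p),\kappa\mathbf b\}$ replaces $J(\mathbf p)$. If the steps produce $\mathbf p^{[1]},\dots,\mathbf p^{[Y]}$, the output is $\sum_{s=1}^Yc_s\mathbf p^{[s]}$, for fixed weights $c_s\ge0$ summing to one. A *last-iterate* phase has $c_Y=1$.

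A round can be ordered in two ways:

- *Filter-first*, as in [8]: combiner update, downlink phase, precoder update, uplink phase.
- *Power-first*, as in [7]: downlink phase, combiner update, uplink phase, precoder update.

The state between rounds is $(\mathcal X,\mathbf p,\mathbf p')$. To an initial state with a feasible pair $\mathcal X_0$, we attach the level

$$\bar P=P(\mathcal X_0)+\mathcal H(\mathbf p,\boldsymbol\alpha(\mathcal X_0))+\mathcal H(\mathbf p',\boldsymbol\omega(\mathcal X_0)). \tag{5}$$

It equals $P(\mathcal X_0)$ when the initial powers are exact.

*Definition 4 (Reliability):* A phase is reliable at level $\kappa$ if the following holds in every network. Each stationary pair that is a strict local minimizer of $P$ and has noise rise below $\kappa$ forms, with its exact powers, a stable fixed point of the power-first iteration.

Our goal is to find the shortest reliable phases and to obtain global convergence with phases of the same order of length.

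## III. Necessary Conditions

The networks in this section have at most two antennas per node.

### A. Filter-First Order

*Theorem 1:* Consider two links with

$$\mathbf H_{11}=\begin{bmatrix}1&0\end{bmatrix},\quad \mathbf H_{22}=\begin{bmatrix}1\\0\end{bmatrix},\quad \mathbf H_{21}=\begin{bmatrix}-6&1\\1&0\end{bmatrix},\quad \mathbf H_{12}=0. \tag{6}$$

There is exactly one stationary pair. It is the global minimizer and has noise rise $9/5$. In the filter-first order, with any power phase or with exact power allocation, the filters fail to converge from almost every initial state.

*Proof:* Appendix A.

*Remark 1:* The proof of [8, Theorem 5] assumes in its inequality (65) that the stored downlink powers still meet the targets. Those powers were computed before the latest precoder update, so this need not hold.

### B. Power-First Order

*Theorem 2:* Let $1\le Y\le(\kappa-1)\ln(\sqrt{\kappa-1}/20)$. There is a network of $Y+2$ links whose only stationary pair is the global minimizer, with power $P^\star$, and in which every feasible pair with $P\le P^\star+36\kappa$ has noise rise below $\kappa$. For last-iterate phases of length $Y$ in the power-first order, the minimizer is unstable. Moreover:

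1. If all steps are capped, there is a nonempty open set of initial states with $\bar P\le P^\star+36\kappa$ from which one transmit power alternately rises and falls by a factor greater than two forever.
2. If no step is capped, the filters fail to converge from almost every initial state.

*Theorem 3:* If $1\le Y\le(\kappa-1)/100$, no phase of length $Y$ is reliable at level $\kappa$. One network of $10Y+2$ links defeats all choices of weights and capped steps.

*Proof of Theorems 2 and 3:* Appendix B.

The two mechanisms differ. In Theorem 2, a new precoder transmits for one step with its old power. The resulting interference pulse travels along a chain of links and reaches a combiner just as that combiner is updated. In Theorem 3, a stabilizing change of interference arrives several rounds too late. Averaging removes the first obstruction but not the second.

## IV. Distributed SGPM

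### A. FB Iteration Structure

Choose integers $W$ and $Y_0$ with

$$1\le W\le\kappa,\qquad Y_0\ge\kappa\ln\big(400\sqrt{\kappa/W}\big). \tag{7}$$

**Algorithm 1** Power-first FB iteration with averaged Jacobi phases

**Require:** A feasible pair and nonnegative powers $\mathbf p,\mathbf p'$.

1. Perform $\mathbf p\leftarrow\min\{J(\mathbf p),\kappa\mathbf b\}$ a total of $Y_0$ times.
2. Perform $W-1$ uncapped steps and set $\mathbf p\leftarrow W^{-1}\sum_{s=0}^{W-1}J^s(\mathbf p)$.
3. Update all combiners by (2).
4. Apply Steps 1 and 2 to $\mathbf p'$ in the uplink.
5. Update all precoders and return to Step 1.

Each phase has length $Y=Y_0+W-1$. The choice $W=1$ gives a last-iterate phase with $Y=\lceil\kappa\ln(400\sqrt\kappa)\rceil$. The choice $W=\lfloor\kappa\rfloor$ permits $Y\le8\kappa$.

### B. Forward Iteration

Fix a feasible pair and let $S_{kj}=F_{kj}\alpha_j/\alpha_k$. For a power vector $\mathbf p$, define

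$$\mathbf e=\mathbf p/\boldsymbol\alpha-\mathbf 1,\qquad \mathbf r=\boldsymbol\alpha\big(\mathbf S(\mathbf e^2)-(\mathbf S\mathbf e)^2\big),\qquad E=\mathbf w^T\mathbf r+\boldsymbol\alpha^T\mathbf e^2. \tag{8}$$

The number $r_k/\alpha_k\ge0$ is the variance of the relative error across the interference and noise terms at receiver $k$. The variance matters because a common scaling of these terms would not change the combiner. Put $\eta=399^{-2}$.

*Lemma 2:* Suppose that the noise rise is at most $\kappa$ and (7) holds. For any input $\mathbf p^{\rm in}\succeq\mathbf 0$, the output of Steps 1 and 2 satisfies

$$\|\mathbf e\|_\infty\le\tfrac1{399},\qquad (\mathbf I-\mathbf F)^{-1}\mathbf r\preceq4\eta\boldsymbol\alpha,\qquad E\le48\eta\,\mathcal H(\mathbf p^{\rm in},\boldsymbol\alpha). \tag{9}$$

*Proof:* Appendix C.

*Lemma 3:* Suppose that the first two bounds in (9) hold, and mark quantities after the combiner update with a tilde. The new pair is feasible, and there is $N\ge0$ such that

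$$\tilde P+N/4\le P+8E, \tag{10}$$

$$\mathcal H(\boldsymbol\alpha,\tilde{\boldsymbol\alpha})\le3N,\qquad \mathcal H(\boldsymbol\omega,\tilde{\boldsymbol\omega})\le19N,\qquad \sum_k\|\tilde{\mathbf u}_k-\mathbf u_k\|^2\le N. \tag{11}$$

In the last bound, the combiners are scaled so that $\mathbf u_k^*\mathbf H_{kk}\mathbf v_k=\tilde{\mathbf u}_k^*\mathbf H_{kk}\mathbf v_k=1$.

*Proof:* Appendix D.

### C. Backward Iteration

Feasibility, total power, and noise rise are unchanged when the network is reversed. Both lemmas therefore apply to Steps 4 and 5, with $\boldsymbol\alpha$ and $\boldsymbol\omega$ exchanged.

## V. Convergence Analysis

Let $\mathcal X_m$ be the pair after $m$ filter updates.

*Theorem 4:* Let (7) hold and let $\mathcal X_0$ be feasible. Suppose that every feasible pair with $P\le\bar P$ has noise rise at most $\kappa$. Then Algorithm 1 has the following properties.

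1. Every $\mathcal X_m$ is feasible, $P(\mathcal X_m)\le\bar P$, and $P(\mathcal X_m)$ converges.
2. At the output of each power phase, every SINR in that direction is at least $0.99$ times its target. These SINR values converge to their targets.
3. Every limit point of $\{\mathcal X_m\}$ is stationary.

In addition, the phase of Algorithm 1 is reliable at level $\kappa$.

*Proof:* Appendix E.

*Corollary 1:* The shortest last-iterate phase that is reliable at level $\kappa$ has length $\frac12\kappa\ln\kappa+O(\kappa)$. The shortest reliable phase with arbitrary weights has length between $(\kappa-1)/100$ and $8\kappa$. Both statements hold with or without caps.

*Proof:* Combine Theorems 2–4. Caps are inactive near a fixed point with noise rise below $\kappa$, so they do not affect its stability. ∎

*Remark 2:* The initial states in part 1 of Theorem 2 satisfy the sublevel hypothesis of Theorem 4. For $W=1$, the leading term $\frac12\kappa\ln\kappa$ is therefore also sharp for the global statement.

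## VI. Practical Aspects

### A. Local Information and the Choice of $\kappa$

A capped step only limits the measured interference-plus-noise power to $\kappa$. Averaging requires one accumulator per link. Neither operation adds feedback to the closed-loop recursion of [8].

The value $\kappa=1+\bar P\max_{j\ne k}\|\mathbf H_{kj}\|^2$, with the spectral norm, always satisfies the hypothesis of Theorem 4. It may be conservative, since the proof uses the noise rise bound only at the pairs that are visited.

### B. Scope of the Bounds

The constants are not optimized. Theorems 2 and 3 are nonvacuous only above roughly 26 dB and 20 dB of noise rise, respectively. They are worst-case results and do not conflict with good behavior on the random channels simulated in [8]. They concern the phases of Definition 3 followed by full filter updates. Damping, negative weights, modified warm starts, and multiple streams are not covered.

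## VII. Conclusions

For single-stream FB power minimization, we determined how far the warm-started Jacobi recursion can be truncated. The filter-first order can fail regardless of the accuracy of the power allocation. In the power-first order, worst-case stability requires $\frac12\kappa\ln\kappa+O(\kappa)$ steps with the last iterate and $\Theta(\kappa)$ steps with the best fixed convex weights. With a cap, a feasible start, and a sublevel bound on the noise rise, phases of these orders also preserve feasibility and yield stationary limit points.

## Appendix A: Proof of Theorem 1

Write $\mathbf v_1\propto[1\ z]^T$, $\mathbf u_2^*\propto[1\ a]$, and $n(z)=1+|z|^2$. The feasible pairs correspond to $(a,z)\in\mathbb C^2$, and

$$P=2+|z|^2+|a|^2+|a+z-6|^2.$$

With exact powers, the two filter updates minimize $P$ in $a$ and in $z$. By strict convexity, the only stationary pair is the minimizer $a=z=2$. Its noise rise is $9/5$.

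Link 1 has no downlink interference, and link 2 has no uplink interference. Every phase therefore computes $p_1$ and $p_2'$ exactly, and a filter-first round is

$$a=\frac{p_1(6-z)}{n(z)+p_1},\quad p_1^+=n(z),\quad z^+=\frac{p_2'(6-a)}{n(a)+p_2'},\quad p_2'^+=n(a). \tag{12}$$

This is a real-analytic map of $(z,p_1,p_2')\in\mathbb C\times(0,\infty)^2$, with unique fixed point $(2,5,5)$. The initial value of $p_2$ does not enter (12). Taking it large enough satisfies the feasibility condition [8, (25)].

At the fixed point, the linearized round multiplies $\operatorname{Im}z$ by $1/4$. The real deviations of the alternating sequence $z,a,z^+,\dots$ obey

$$x_{m+1}=-1.3\,x_m+0.8\,x_{m-2}.$$

The other three eigenvalues of a round are thus the squares of the roots of $s^3+1.3s^2-0.8$. One root lies in $(0,0.7)$, and the product of the roots is $0.8$. Hence none vanishes, and some root has modulus greater than one. By Lemma 1, almost no orbit converges to the fixed point.

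Finally, $|a-3|\le\max\{3,|z-3|\}$ and $|z^+-3|\le\max\{3,|a-3|\}$, so orbits are bounded. If the filters converge, the state in (12) must converge to its fixed point. ∎

## Appendix B: Proof of Theorems 2 and 3

*1) A common network:* Put $\iota=\kappa-1$. Take links $0,\dots,L+1$ and let $\varrho=\theta^L\ge e^{-L/\iota}$. Transmitter $0$ and receiver $L+1$ have two antennas, and all other nodes have one. Write $\mathbf v_0\propto[1\ z]^T$, $\mathbf u_{L+1}^*\propto[1\ a]$, and $n(z)=1+|z|^2$.

For a constant $D>0$, set

$$\mathbf H_{00}=\mathbf H_{L+1,L+1}^T=\sqrt D\,[1\ 0],\qquad H_{ii}=1\ \ (1\le i\le L),\qquad H_{i+1,i}=\sqrt\theta\ \ (1\le i<L).$$

Three more channels are specified by affine functions $A,B$ and a function $C$ that is affine in each argument:

$$\begin{aligned}\mathbf H_{10}[1\ z]^T&=\sqrt D\,A(z),\qquad [1\ a]\mathbf H_{L+1,L}=\sqrt D\,B(a),\\ [1\ a]\mathbf H_{L+1,0}[1\ z]^T&=\sqrt D\,C(a,z).\end{aligned} \tag{13}$$

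All remaining channels vanish. The interference graph is acyclic, so the feasible pairs correspond to $(a,z)\in\mathbb C^2$. Their exact powers are

$$\alpha_0=\frac{n(z)}D,\quad \alpha_i=\kappa(1-\theta^i)+\theta^{i-1}|A|^2\ \ (1\le i\le L),\quad \alpha_{L+1}=\frac{n(a)+|C|^2}D+\alpha_L|B|^2.$$

Summing gives

$$P=\text{const}+\frac{|z|^2+|a|^2+|C|^2}D+\kappa(1-\varrho)(|A|^2+|B|^2)+\theta^{L-1}|A|^2|B|^2. \tag{14}$$

The uplink formulas are symmetric. With $M=\max\{|A|^2,|B|^2\}$, the noise rise is consequently below $\kappa$ if

$$M<\iota\qquad\text{and}\qquad D\kappa M+|C|^2<\iota. \tag{15}$$

Every downlink phase computes $p_0$ exactly, and every uplink phase computes $p'_{L+1}$ exactly. The power-first filter updates are therefore

$$\begin{aligned}a&\leftarrow\arg\min_a\ |a|^2+|C|^2+Dp_L|B|^2,\\ z&\leftarrow\arg\min_z\ |z|^2+|C|^2+Dp'_1|A|^2.\end{aligned} \tag{16}$$

With exact powers, they minimize (14) in $a$ and in $z$. Hence the stationary pairs are the critical points of (14).

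*2) Last-iterate phases:* Take $L=Y$, so that $\varrho\ge20/\sqrt\iota$ and $\iota>400$. Put $D=1/\kappa$ and $h=12/\varrho-6$. In the coordinates $x=z-1$ and $y=a-1+h$, choose

$$A=\sqrt{\iota/2},\qquad B=\frac{y+h}{\sqrt{1-\varrho/2}},\qquad C=x+y-1.$$

Since $\theta^{L-1}\iota=\kappa\varrho$, we have $\alpha_L=\kappa(1-\varrho/2)$, and (14) becomes

$$P=P^\star+\kappa\big(|x|^2+2|y|^2+|x+y|^2\big).$$

The origin is the only stationary pair. If $P\le P^\star+36\kappa$, then $|y|\le6$ and $|C|\le7$. Hence $|B|^2\le288/\varrho^2\le0.72\iota$, and (15) holds.

Let $R=Dp_0/n(z)$, where $p_0$ is the warm start of a downlink phase. After the first round, $R=n(z^-)/n(z)$, where $z^-$ is the preceding value of $z$. In the first Jacobi step, link 1 measures interference $R\iota/2$. This value determines $p_i$ at step $i$. If the first step is capped, the subsequent caps along this path are inactive. The output is thus

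$$p_L=\alpha_L(1+\lambda s),\qquad \lambda=\frac{\varrho}{2-\varrho}\in(0,1),$$

with $s=\min\{R,2\}-1$ in the capped case and $s=R-1$ in the uncapped case. Since $h\lambda=6$, the updates (16) give $y=-(x+6s)/(3+\lambda s)$ and then $x^+=-y/2$. That is,

$$x^+=\frac{x+6s}{6+2\lambda s}. \tag{17}$$

At the optimum, the real deviations obey $x^+=-\frac56x+x^-$, and the imaginary deviation is divided by six. The eigenvalues are $-3/2$, $2/3$, and $1/6$. This proves instability.

Without caps, the map of $(z,p_0)$ is real-analytic on $\mathbb C\times(0,\infty)$ and has a unique fixed point. Its orbits are bounded, because the denominator in (17) exceeds four and $6s/(6+2\lambda s)$ is bounded for $s>-1$. Lemma 1 gives part 2.

With caps, define two rectangles within the strip $|\operatorname{Im}x|\le1/3$:

$$\mathcal L=\{-\tfrac32\le\operatorname{Re}x\le-\tfrac13\},\qquad \mathcal U=\{\tfrac9{16}\le\operatorname{Re}x\le1\}.$$

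We have $n(z)\le14/9$ on $\mathcal L$ and $n(z)>28/9$ on $\mathcal U$. The recursion (17) preserves the strip and has the following properties.

- If $x\in\mathcal L$ and $R\ge2$, then $s=1$. The real part of the numerator lies in $[9/2,6]$ and the denominator in $[6,8]$. Hence $x^+\in\mathcal U$, and the next $R$ is below $1/2$.
- If $x\in\mathcal U$ and $R\le1/2$, then $s\in[-1,-1/2]$. The real part of the numerator lies in $[-6,-2]$ and the denominator in $[4,6]$. Hence $x^+\in\mathcal L$, and the next $R$ exceeds $2$.

Start from $x=-4$ and $y=0$ with exact powers, so that $\bar P=P^\star+32\kappa$. One round gives $x=-2/3$, which is interior to $\mathcal L$, and $R=9$. Every sufficiently close initial state also enters the alternation above. Since each downlink phase outputs $p_0=\kappa n(z)$, part 1 follows.

*3) Arbitrary weights:* Take $L=10Y$, so that $\varrho\ge e^{-0.1}>0.9$ and $\iota\ge100$. Put

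$$D=\frac{16}{\kappa\iota\varrho},\qquad \nu=\frac{8(1-\varrho)}\varrho<1,\qquad \mu=15+\nu.$$

In the coordinates $x=z+14+\nu$ and $y=a+6-\nu$, choose

$$A=\sqrt{\iota/2}\,(1+x),\qquad B=\sqrt{\iota/2}\,(1-y),\qquad C=\sqrt{10}\,(1+x)(1+y).$$

Up to a constant, $DP$ equals

$$|z|^2+|a|^2+|1+x|^2\big(10|1+y|^2+4|1-y|^2\big)+\nu\big(|1+x|^2+|1-y|^2\big).$$

Its linear part at $x=y=0$ vanishes. Its quadratic part, $\mu(|x|^2+|y|^2)+24\operatorname{Re}x\operatorname{Re}y$, is positive definite. At this point $M=\iota/2$ and $D\kappa M+|C|^2<19$, so (15) holds. The origin is thus a stationary strict local minimizer with noise rise below $\kappa$, and caps are inactive nearby.

For real deviations, (16) linearizes to

$$\mu y=-20x+\tfrac{D\iota}2\,\delta p_L,\qquad \mu x^+=-20y-\tfrac{D\iota}2\,\delta p'_1. \tag{18}$$

We seek a mode that is multiplied by $\sigma\ge1$ in each round. At step $s$ of a downlink phase, the relative deviation of the interference at link 1 is $\chi_sx$, where

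$$\chi_1=2+\frac{2z^\star}{1+(z^\star)^2}(\sigma^{-1}-1),\qquad \chi_s=2\ \ (s\ge2),\qquad z^\star=-14-\nu.$$

In particular, $|\chi_s|\le3$. Write the output deviations as $\delta p_i=\frac\iota2\theta^{i-1}\pi_ix$. The warm-start deviations are $\sigma^{-1}$ times these. Tracing each iterate backward along the chain gives

$$\pi_i=\sigma^{-1}\sum_{s<i}c_s\pi_{i-s}+\sum_{s\ge i}c_s\chi_{s-i+1}, \tag{19}$$

where $1\le s\le Y$ in both sums. By induction on $i$, $\pi_i$ is continuous in $\sigma$, equals $2$ at $\sigma=1$, and satisfies $|\pi_i|\le3\sigma^{1-\lceil i/Y\rceil}$.

It follows that $\frac{D\iota}2\delta p_L=\Gamma(\sigma)x$, where $\Gamma=4\pi_L$ satisfies

$$\Gamma(1)=8,\qquad |\Gamma(5/4)|\le12(4/5)^9<2.$$

The same calculation in the uplink gives $\frac{D\iota}2\delta p'_1=-\hat\Gamma(\sigma)y$, where $\hat\Gamma$ has the same properties. By (18), a nonzero mode exists if

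$$\mu^2\sigma=(20-\Gamma(\sigma))(20-\hat\Gamma(\sigma)). \tag{20}$$

At $\sigma=1$, the left side is at least $225$ and the right side is $144$. At $\sigma=5/4$, the left side is at most $320$ and the right side is at least $324$. Hence (20) has a root $\sigma>1$. The remaining state variables, namely $p_{L+1}$, $p'_0$, and the stored combiner, do not feed back into these equations. Thus $\sigma$ is an eigenvalue of the linearized round, and the minimizer is unstable. ∎

## Appendix C: Proof of Lemma 2

Put $\mathbf q=\mathbf w\boldsymbol\alpha$ and $\|\mathbf x\|_q^2=\mathbf q^T\mathbf x^2$. By (4), $\mathbf S\mathbf 1\preceq\theta\mathbf 1$ and $\mathbf S^T\mathbf q\preceq\theta\mathbf q$. The Cauchy–Schwarz inequality then gives $\|\mathbf S\mathbf x\|_q\le\theta\|\mathbf x\|_q$. An uncapped step maps the relative error $\mathbf e$ to $\mathbf S\mathbf e$.

Let $\epsilon=\sqrt{W/\kappa}/399$. Then $\epsilon^2\kappa/W=\eta$, and (7) implies $\theta^{Y_0}/(1-\theta^{Y_0})\le\epsilon$.

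*1) Capped steps:* Since $\kappa\mathbf b\succeq\boldsymbol\alpha$, a capped step replaces $\mathbf S\mathbf e$ with its minimum with a nonnegative vector. Hence $|\mathbf e^+|\preceq\mathbf S|\mathbf e|$. Also, $\mathbf e\succeq-\gamma\mathbf 1$ implies $\mathbf e^+\succeq-\theta\gamma\mathbf 1$ for $\gamma\ge0$.

For an upper bound, suppose that $\boldsymbol\alpha\succeq(1-\gamma)\mathbf p$ with $0\le\gamma\le1$. Using $\mathbf F\mathbf p\succeq\mathbf p^+-\mathbf b$ and $\mathbf b\succeq\mathbf p^+/\kappa$, we get

$$\boldsymbol\alpha=\mathbf b+\mathbf F\boldsymbol\alpha\succeq(1-\gamma)\mathbf p^++\gamma\mathbf b\succeq(1-\theta\gamma)\mathbf p^+.$$

Both inductions start from $\gamma=1$. The error $\mathbf e^\circ$ after Step 1 therefore satisfies

$$|\mathbf e^\circ|\preceq\min\{\epsilon\mathbf 1,\ \mathbf S^{Y_0}|\mathbf e^{\rm in}|\}.$$

Split $|\mathbf e^{\rm in}|=\mathbf x+\mathbf y$, where $\mathbf x$ holds the entries that are at most one and $\mathbf y$ holds the others. Then

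$$(\mathbf e^\circ)^2\preceq2(\mathbf S^{Y_0}\mathbf x)^2+2\epsilon\,\mathbf S^{Y_0}\mathbf y.$$

For $e\ge-1$, we have $\min\{e^2,|e|\}\le6(\sqrt{1+e}-1)^2$. Together with $\mathbf q\preceq\kappa\boldsymbol\alpha$, this yields

$$\|\mathbf e^\circ\|_q^2\le2\epsilon^2\,\mathbf q^T(\mathbf x^2+\mathbf y)\le12\epsilon^2\kappa\,\mathcal H(\mathbf p^{\rm in},\boldsymbol\alpha). \tag{21}$$

*2) Averaging:* The output error is $\mathbf e=W^{-1}\sum_{s=0}^{W-1}\mathbf S^s\mathbf e^\circ$. Thus $\|\mathbf e\|_\infty\le\epsilon\le1/399$ and $\|\mathbf e\|_q\le\|\mathbf e^\circ\|_q$. Moreover,

$$\mathbf e-\mathbf S\mathbf e=(\mathbf e^\circ-\mathbf S^W\mathbf e^\circ)/W.$$

The vector $\mathbf t=(\mathbf e-\mathbf S\mathbf e)(\mathbf e+\mathbf S\mathbf e)$ consequently satisfies

$$\|\mathbf t\|_\infty\le4\epsilon^2/W=4\eta/\kappa,\qquad \mathbf q^T\mathbf t\le4\|\mathbf e^\circ\|_q^2/W.$$

By (8), $\mathbf r+(\mathbf I-\mathbf F)(\boldsymbol\alpha\mathbf e^2)=\boldsymbol\alpha\mathbf t$, so

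$$(\mathbf I-\mathbf F)^{-1}\mathbf r+\boldsymbol\alpha\mathbf e^2=(\mathbf I-\mathbf F)^{-1}(\boldsymbol\alpha\mathbf t). \tag{22}$$

By (4), $(\mathbf I-\mathbf F)^{-1}\boldsymbol\alpha\preceq\kappa\boldsymbol\alpha$, which gives the second bound in (9). Summing the entries of (22) gives $E=\mathbf q^T\mathbf t$, and (21) gives the third bound. ∎

## Appendix D: Proof of Lemma 3

*1) Estimates at one receiver:* Scale the combiners as in the statement, so that $b_k=\|\mathbf u_k\|^2$ and $F_{kj}=|\mathbf u_k^*\mathbf H_{kj}\mathbf v_j|^2$. Fix $k$ and write $\mathbf Q=\mathbf Q_k(\boldsymbol\alpha)=\sum_j\mathbf Q^{j}$. Here $\mathbf Q^{0}=\mathbf I$ is the noise term, and $\mathbf Q^{j}$ is the interference term of link $j\in\{1,\dots,K\}\setminus\{k\}$. With $e_0=0$, we have $\mathbf Q_k(\mathbf p)=\sum_j(1+e_j)\mathbf Q^{j}$.

Let $\mathbf d=\tilde{\mathbf u}_k-\mathbf u_k$. Denote the $\mathbf Q^{j}$-seminorms of $\mathbf u_k$, $\tilde{\mathbf u}_k$, and $\mathbf d$ by $\zeta_j$, $\tilde\zeta_j$, and $d_j$. Then $\sum_j\zeta_j^2=\alpha_k$ and $|\tilde\zeta_j-\zeta_j|\le d_j$. Put

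$$g_k=\sum_jd_j^2,\qquad \tau_k=\sum_j\tilde\zeta_j^2-\alpha_k,$$

so that $\boldsymbol\tau=\tilde{\mathbf b}+\tilde{\mathbf F}\boldsymbol\alpha-\boldsymbol\alpha$. With $\bar e=(\mathbf S\mathbf e)_k$, the definition (8) reads $r_k=\sum_j\zeta_j^2(e_j-\bar e)^2$.

By (2) and the scaling, $\mathbf d^*\mathbf Q_k(\mathbf p)\tilde{\mathbf u}_k=0$. Hence

$$(1+\bar e)\,|\mathbf d^*\mathbf Q\tilde{\mathbf u}_k|\le\sum_j|e_j-\bar e|\,d_j(\zeta_j+d_j)\le\sqrt{r_kg_k}+\tfrac2{399}g_k.$$

Since $\tau_k+g_k=2\operatorname{Re}(\mathbf d^*\mathbf Q\tilde{\mathbf u}_k)$, we obtain

$$|\tau_k+g_k|\le2.1\sqrt{r_kg_k}+0.05g_k\le g_k/2+3r_k. \tag{23}$$

Let $f(x)=x-x^2/4$. On $[-1,1]$, we have $|f|\le5/4$ and $1/2\le f'\le3/2$. We claim that, for any $x_j\in[-1,1]$ with weighted mean $\bar x=\sum_j\zeta_j^2x_j/\alpha_k$,

$$\sum_j\tilde\zeta_j^2f(x_j)\le\alpha_kf(\bar x)+14(g_k+r_k). \tag{24}$$

Put $\delta_j=x_j-\bar x$ and $\Delta_j=\tilde\zeta_j-\zeta_j$. Since $\sum_j\zeta_j^2\delta_j=0$, the left side equals

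$$(\alpha_k+\tau_k)f(\bar x)+\sum_j\Big[f'(\bar x)(2\tilde\zeta_j\Delta_j-\Delta_j^2)\delta_j-\tilde\zeta_j^2\delta_j^2/4\Big].$$

Completing the square in $\tilde\zeta_j\delta_j$ and using $|\delta_j|\le2$ bounds each bracket by $9\Delta_j^2+3\Delta_j^2$. By (23), $|\tau_k|\le\frac32g_k+3r_k$. These two bounds prove (24).

*2) Feasibility and descent:* Define $\boldsymbol\phi$ by $4\eta\,\boldsymbol\alpha\boldsymbol\phi=(\mathbf I-\mathbf F)^{-1}\mathbf r$. By (9), its entries lie in $[0,1]$. Apply (24) with $x_0=0$ and $x_j=\phi_j$. Then $\bar x=\phi_k-r_k/(4\eta\alpha_k)$, and $f'\ge1/2$ gives

$$\tilde{\mathbf F}(\boldsymbol\alpha f(\boldsymbol\phi))\preceq\boldsymbol\alpha f(\boldsymbol\phi)-\frac{\mathbf r}{8\eta}+14(\mathbf g+\mathbf r).$$

Let $\boldsymbol\beta=\boldsymbol\alpha+32\eta\,\boldsymbol\alpha f(\boldsymbol\phi)$, which is positive. By (23) and $448\eta\le1/4$,

$$\tilde{\mathbf b}+\tilde{\mathbf F}\boldsymbol\beta\preceq\boldsymbol\beta+\boldsymbol\tau-4\mathbf r+448\eta(\mathbf g+\mathbf r)\preceq\boldsymbol\beta-\tfrac14(\mathbf g+\mathbf r).$$

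Thus $\rho(\tilde{\mathbf F})<1$, and the new pair is feasible. Set $N=\tilde{\mathbf w}^T(\mathbf g+\mathbf r)$. Multiplying the last inequality by $\tilde{\mathbf w}^T$ and using (3) yields

$$\tilde P+N/4\le\mathbf 1^T\boldsymbol\beta\le P+32\eta\,\boldsymbol\alpha^T\boldsymbol\phi=P+8\,\mathbf w^T\mathbf r.$$

This proves (10).

*3) Movement of the filters and powers:* The last bound in (11) follows from $\tilde{\mathbf w}\succeq\mathbf 1$ and $g_k\ge\|\mathbf d\|^2$. Next, $\tilde{\boldsymbol\alpha}-\boldsymbol\alpha=(\mathbf I-\tilde{\mathbf F})^{-1}\boldsymbol\tau$, so

$$\mathcal H(\boldsymbol\alpha,\tilde{\boldsymbol\alpha})\le\|\tilde{\boldsymbol\alpha}-\boldsymbol\alpha\|_1\le\tilde{\mathbf w}^T|\boldsymbol\tau|\le3N.$$

For the uplink powers, let $\boldsymbol\psi=(\tilde{\boldsymbol\omega}-\boldsymbol\omega)/(\tilde{\boldsymbol\omega}+\boldsymbol\omega)$, and define $\boldsymbol\vartheta$ by $\boldsymbol\alpha\boldsymbol\vartheta=(\mathbf I-\mathbf F)^{-1}(\mathbf b\boldsymbol\psi)$. Both vectors have entries in $[-1,1]$. Apply (24) with $x_0=\psi_k$ and $x_j=\vartheta_j$, for which $\bar x=\vartheta_k$:

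$$\tilde{\mathbf b}f(\boldsymbol\psi)+\tilde{\mathbf F}(\boldsymbol\alpha f(\boldsymbol\vartheta))\preceq\boldsymbol\alpha f(\boldsymbol\vartheta)+14(\mathbf g+\mathbf r).$$

Multiplying by $\tilde{\mathbf w}^T$ and using $f(x)\le x$ gives

$$\tilde{\boldsymbol\omega}^Tf(\boldsymbol\psi)\le\boldsymbol\alpha^T\boldsymbol\vartheta+14N=\boldsymbol\omega^T\boldsymbol\psi+14N.$$

Consequently,

$$14N\ge\frac34\sum_k\frac{(\tilde\omega_k-\omega_k)^2}{\tilde\omega_k+\omega_k}\ge\frac34\mathcal H(\boldsymbol\omega,\tilde{\boldsymbol\omega}),$$

which proves the remaining bound. ∎

## Appendix E: Proof of Theorem 4

*1) Convergence of the objective:* Write $P_m=P(\mathcal X_m)$. Let $E_m$ be the error (8) at the output of the phase run at $\mathcal X_m$. Let $N_m$ be the quantity in Lemma 3 for the update from $\mathcal X_m$ to $\mathcal X_{m+1}$. Let $E_{-2}$ and $E_{-1}$ be the two Hellinger terms in (5), with sum $H_0$, and put $N_{-2}=N_{-1}=0$.

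Suppose that $\mathcal X_0,\dots,\mathcal X_n$ are feasible with noise rise at most $\kappa$. The warm start at $\mathcal X_m$ is the output at $\mathcal X_{m-2}$, or an initial vector if $m<2$. By (11) and the triangle inequality, its $\sqrt{\mathcal H}$-distance from the exact powers at $\mathcal X_m$ is at most

$$\sqrt{E_{m-2}}+\sqrt{3N_{m-2}}+\sqrt{19N_{m-1}}.$$

Lemma 2, the Cauchy–Schwarz inequality, and $48\cdot23\,\eta\le1/129$ give

$$E_m\le\tfrac1{129}(E_{m-2}+N_{m-2}+N_{m-1}),\qquad 0\le m\le n. \tag{25}$$

Summing yields

$$\sum_{m=0}^nE_m\le\frac1{128}\Big(H_0+2\sum_{m=0}^nN_m\Big).$$

By Lemma 3, $\mathcal X_{n+1}$ is feasible. Summing (10) and inserting the last bound gives

$$P_{n+1}+\frac18\sum_{m=0}^nN_m\le P_0+\frac{H_0}{16}\le\bar P. \tag{26}$$

The hypothesis now bounds the noise rise of $\mathcal X_{n+1}$, so the induction continues. Both $\sum_mN_m$ and $\sum_mE_m$ are finite. Since $0\le P_{m+1}\le P_m+8E_m$, the sequence $P_m$ converges.

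*2) SINR guarantee:* At the output of a downlink phase, the SINR of link $k$ is $(1+e_k)/(1+(\mathbf S\mathbf e)_k)$. By (9), this is at least $398/400$. Since $\alpha_k\ge\|\mathbf H_{kk}\|^{-2}$ and $E_m\to0$, the relative errors tend to zero, and the SINR tends to one. The uplink is symmetric.

*3) Stationary points:* Let a subsequence of $\{\mathcal X_m\}$ converge to $\mathcal X$. Its exact powers are bounded. Passing to the limit in $G_{kk}\alpha_k=1+\sum_{j\ne k}G_{kj}\alpha_j$ along a further subsequence shows that $\mathcal X$ is feasible.

The scaled filters in (11) have norm at least $\|\mathbf H_{kk}\|^{-1}$. Hence $N_m\to0$ implies that $\mathcal X_{m+1}$ and $\mathcal X_{m+2}$ also converge to $\mathcal X$ along the subsequence. Since $E_m\to0$, the powers used in these two updates converge to the exact powers of $\mathcal X$. By continuity of (2), both updates fix $\mathcal X$.

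*4) Reliability:* Let $\mathcal X^\star$ be as in Definition 4, with power $P^\star$. Choose a compact neighborhood $\mathcal N$ of feasible pairs with noise rise at most $\kappa$, on which $\mathcal X^\star$ is the unique minimizer of $P$.

As long as $\mathcal X_0,\dots,\mathcal X_m\in\mathcal N$, the bounds (25) and (26) show that $P_m-P^\star$ and $E_m$ are at most an absolute constant times $\bar P-P^\star$. This quantity tends to zero as the initial state approaches the fixed point. Thus $\mathcal X_m$ and the powers used to update it are arbitrarily close to their fixed values, uniformly in $m$. Continuity of the filter update then gives $\mathcal X_{m+1}\in\mathcal N$, and stability follows by induction. ∎

## References

[1] G. J. Foschini and Z. Miljanic, "A simple distributed autonomous power control algorithm and its convergence," *IEEE Trans. Veh. Technol.*, vol. 42, no. 4, 1993.

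[2] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, vol. 13, no. 7, 1995.

[3] F. Rashid-Farrokhi, L. Tassiulas, and K. J. R. Liu, "Joint optimal power control and beamforming in wireless networks using antenna arrays," *IEEE Trans. Commun.*, vol. 46, no. 10, 1998.

[4] J. Chang, L. Tassiulas, and F. Rashid-Farrokhi, "Joint transmitter receiver diversity for efficient space division multiaccess," *IEEE Trans. Wireless Commun.*, vol. 1, no. 1, 2002.

[5] B. Song, R. L. Cruz, and B. D. Rao, "Network duality for multiuser MIMO beamforming networks and applications," *IEEE Trans. Commun.*, vol. 55, no. 3, 2007.

[6] M. Codreanu, A. Tölli, M. Juntti, and M. Latva-aho, "Joint design of Tx-Rx beamformers in MIMO downlink channel," *IEEE Trans. Signal Process.*, vol. 55, no. 9, 2007.

[7] Q. Shi, M. Razaviyayn, M. Hong, and Z.-Q. Luo, "SINR constrained beamforming for a MIMO multi-user downlink system: Algorithms and convergence analysis," *IEEE Trans. Signal Process.*, vol. 64, no. 11, 2016.

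[8] G. Xiong, T. Kim, D. J. Love, and E. Perrins, "Optimality conditions of performance-guaranteed power minimization in MIMO networks: A distributed algorithm and its feasibility," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[9] M. Bonazzoli, H. Haddar, and T. A. Vu, "Convergence analysis of multi-step one-shot methods for linear inverse problems," Inria Research Report 9477, arXiv:2207.10372, 2022.

[10] T. S. Jayram, "Hellinger strikes back: A note on the multi-party information complexity of AND," in *Proc. APPROX-RANDOM*, 2009.

[11] D. J. Foster, Y. Han, J. Qian, and A. Rakhlin, "Online estimation via offline estimation: An information-theoretic framework," in *Proc. NeurIPS*, 2024.

[12] S. A. Grandhi, J. Zander, and R. Yates, "Constrained power control," *Wireless Pers. Commun.*, vol. 1, no. 4, 1995.

[13] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, 2019.

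[14] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.
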